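\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\EL}{\ensuremath{\mathcal{EL}}}
\newcommand{\Lmc}{\ensuremath{\mathcal{L}}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Jmc}{\mathcal{J}}
\newcommand{\Wmc}{\mathcal{W}}
\newcommand{\Rmc}{\mathcal{R}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\MEM}{\mathsf{MEM}}
\newcommand{\MEMK}{\mathsf{MEM}^{\mathbf{K}}}
\newcommand{\EQ}{\mathsf{EQ}}
\newcommand{\EX}{\mathsf{EX}}

\begin{document}
\pagestyle{plain}

\title{Epistemic and Exact Learning of Ontologies:\\
A Short Proof of the Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We revisit the theorem of Ozaki and Troquard that epistemic membership and
example queries give a learner the same power, up to polynomials, as
Angluin's membership and equivalence queries. We prove it by one short
simulation, which covers both directions and both query and time complexity.
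We also state three conventions that the original proof uses tacitly, and
show with examples in \EL{} that the theorem is false if any of them is
dropped.
\end{abstract}

\section{Introduction}

An ontology in a description logic such as \EL{} is a finite list of axioms
about some domain. An expert who cannot write this list down may still be
able to answer questions about it. In exact learning from
entailments~\cite{Ang88,FP93}, a learner asks whether the expert's
\emph{target} ontology entails a statement (a \emph{membership query}), or
submits a hypothesis and gets a counterexample if it is wrong (an
\emph{equivalence query}). In the \emph{epistemic} model of Ozaki and
Troquard~\cite{OT19}, no hypothesis is submitted. The expert keeps track of
what the learner knows, and an \emph{example query} asks her for something
new.

\begin{example}\label{ex:oak}
A botanist has told a student that $\mathsf{Oak}\sqsubseteq\mathsf{Tree}$,
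and has confirmed his guess that
$\mathsf{Tree}\sqsubseteq\exists\mathsf{has}.\mathsf{Trunk}$. Asked for
something new, she may offer
$\mathsf{Oak}\sqsubseteq\exists\mathsf{bears}.\mathsf{Acorn}$, but not
$\mathsf{Oak}\sqsubseteq\exists\mathsf{has}.\mathsf{Trunk}$. She would have
the same options if he had submitted the first two axioms as a hypothesis.
\end{example}

The main result of~\cite[Theorem~3]{OT19} is that the same frameworks are
polynomially learnable in the two models. Its proof, the only one we know of,
builds a separate simulation for each direction. It maintains two indexed
families of formulas, one epistemic and one not, argues that each oracle
reproduces the other, and estimates the cost twice.

Our first contribution is a simpler proof. It keeps a single set, the
\emph{record} of the examples known to be positive. The simulated learner is
never told that it has succeeded, so the oracles need not reproduce each
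other: it is enough that each example passed on is a legal answer. In each
direction, this is one half of an elementary lemma. Termination and cost are
then treated once for all four implications. The proof also covers cases
that~\cite{OT19} passes over: hypotheses not entailed by the target,
unsatisfiable targets, and learners that halt without a last equivalence
query.

The two query substitutions that we use are those of~\cite{OT19}. That
membership queries can stand in for negative counterexamples is noted by
Persia and Ozaki~\cite[Remark~1]{PO20}. The equivalence in our lemma is
asserted in~\cite{OT19}, without the satisfiability condition. We prove it by
a standard argument on Kripke structures (see~\cite{HM92} for background).

Our second contribution concerns the statement. Read literally, for arbitrary
frameworks, it is false. The proof in~\cite{OT19} takes for granted that the
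axioms of a hypothesis are examples, that a finite set of positive examples
is a hypothesis, and that the cost of both learners is measured against the
same examples. We assume this and nothing more. In particular, the logic is
arbitrary and need not be decidable.

Section~\ref{sec:model} recalls the two models and states these conventions.
Section~\ref{sec:main} contains the whole proof (Theorem~\ref{thm:main}).
Section~\ref{sec:el}, on which the proof does not depend, shows that each
convention is needed (Theorem~\ref{thm:needed}).

\section{Exact and epistemic learning}\label{sec:model}

We recall the definitions of~\cite{OT19} in lighter notation.

\subsection{Knowledge operators over \Lmc}

Let \Lmc{} be a description logic, or a fragment of first-order or
propositional logic. We write $\models$ for satisfaction and entailment, and
$\equiv$ for equivalence. A finite set of formulas stands for its
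conjunction. The \emph{size} $|\alpha|$ of a formula is its length, with each
name counted as one symbol.

An \emph{epistemic interpretation} is a set $\Wmc$ of \Lmc{} interpretations
with an equivalence relation $\Rmc_i$ on $\Wmc$ for each agent~$i$. An \Lmc{}
formula $\alpha$ holds at $\Imc\in\Wmc$ if $\Imc\models\alpha$. The formula
$\K_i\alpha$, read `$i$ knows $\alpha$', holds at $\Imc$ if
$\Jmc\models\alpha$ whenever $(\Imc,\Jmc)\in\Rmc_i$. For conjunctions of such
formulas, $\varphi\models\psi$ means that $\psi$ holds wherever $\varphi$
does, in every epistemic interpretation.

\subsection{The two learning models}

A \emph{learning framework} is a pair $(X,L)$ of sets of \Lmc{} formulas,
called \emph{examples} and \emph{hypotheses}. A \emph{multi-agent learning
framework} has one such pair for each agent, and is learnable in a given
sense if each of its pairs is. We may therefore fix one pair $(X,L)$ and an
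agent~$j$ who is to learn an unknown target $l\in L$. An example $x$ is
\emph{positive} if $l\models x$, and \emph{negative} otherwise.

\begin{definition}[Membership and equivalence queries]
For $x\in X$, the query $\MEM(x)$ is answered `yes' if $l\models x$ and `no'
otherwise. For $h\in L$, the query $\EQ(h)$ is answered `yes' if
$h\equiv l$. Otherwise the answer is any \emph{counterexample}, that is, any
$x\in X$ entailed by exactly one of $h$ and $l$.
\end{definition}

\begin{definition}[$\K$-membership and example queries]
The oracle keeps a \emph{record} $S\subseteq X$, initially empty, and its
current theory is
\[ l_S \;=\; l\wedge\bigwedge_{y\in S}\K_j y. \]
The query $\MEMK(x)$ is answered like $\MEM(x)$, and $x$ is added to $S$ if
the answer is `yes'. The query $\EX$ is answered by any $x\in X$ with
$l\models x$ and $l_S\not\models\K_j x$, which is then added to $S$. If there
is no such $x$, the answer is `you finished'.
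\end{definition}

The theory $l_S$ is the updated target denoted $l^k_i$ in~\cite{OT19}. An
answer is \emph{legal} if these definitions allow it. We call `yes' from
$\EQ$ and `you finished' from $\EX$ the \emph{final} answers.

Learners are deterministic algorithms, and must succeed for every target and
all legal answers. An \emph{exact learner} uses $\MEM$ and $\EQ$, and halts
with some $h\in L$ equivalent to $l$. An \emph{epistemic learner} uses
$\MEMK$ and $\EX$, and halts after being told `you finished'.

The \emph{cost} of a run so far is either the total size of the queries
posed or the time used. A query is charged when it is posed. It takes one
step and has size at least one ($\EX$ carries the name~$j$). A learner is
\emph{polynomial} if, for some polynomial $p$ with nonnegative coefficients,
its cost is at every step at most $p(|l|,m)$. Here $m$ is the size of the
largest example seen so far, or $0$ if there is none. The two costs and the
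two kinds of learner define \emph{polynomial query} and \emph{polynomial
time}, \emph{exact} and \emph{epistemic} learnability.

The three conventions are the following.
\begin{description}
\item[(C1)] Every member of $L$ is a finite set of examples.
\item[(C2)] Every finite set of examples entailed by a member of $L$ is
in~$L$.
\item[(C3)] Negative examples count towards $m$ in both models or in neither.
Precisely, the examples \emph{seen} are either all those that an oracle has
classified or returned (the \emph{wide} reading), or only the positive ones
that an oracle has returned (the \emph{narrow} reading).
\end{description}
Conditions (C1) and (C2) hold in the usual setting, where $X$ is the set of
axioms of a language and $L$ the set of its ontologies. The proof
in~\cite{OT19} uses (C1) when it poses a membership query for each $x\in h$,
and (C2) when it submits the collected examples to $\EQ$. It needs a
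convention like (C3) because it bounds the cost of one learner in terms of
the examples seen by the other. Our proof is valid for both readings. The
narrow one is the more informative, since in the wide one a learner can
increase $m$ by itself.

\section{Equivalence of epistemic and exact learnability}\label{sec:main}

We first check the observation of Example~\ref{ex:oak}. No other epistemic
reasoning is needed.

\begin{lemma}\label{lem:record}
Let $S$ be a finite set of examples with $l\models S$, and let $x\in X$.
\begin{enumerate}
\item If $S\models x$, then $l_S\models\K_j x$.
\item If $S\not\models x$ and $l$ is satisfiable, then
$l_S\not\models\K_j x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) If $l_S$ holds at $\Imc$, then every $\Rmc_j$-successor of $\Imc$
satisfies $S$, and hence~$x$.
(2) Take a model $\Imc$ of $l$ and a model $\Jmc$ of $S$ that violates $x$.
Let $\Wmc=\{\Imc,\Jmc\}$ and let every $\Rmc_i$ be $\Wmc\times\Wmc$. Both
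interpretations satisfy $S$, so $l_S$ holds at $\Imc$, while $\K_j x$ does
not. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Under \textup{(C1)--(C3)}, polynomial query exact learnability and polynomial
query epistemic learnability are equivalent for every multi-agent learning
framework. The same holds for polynomial time.
\end{theorem}
\begin{proof}
Given a polynomial learner $A$ in either model, we define a learner $A'$ in
the other. It runs $A$ and forwards each membership query of $A$ to its own
membership oracle. It keeps the set $S$ of positive examples that its oracles
have confirmed or returned. Thus $l\models S$, and $S\in L$ by (C2). It halts
as soon as it receives a final answer, so $A$ never receives one. The other
queries of $A$ are handled as follows.

\smallskip\noindent
\emph{Example queries.} When $A$ poses $\EX$, the learner $A'$ poses
$\EQ(S)$, and outputs $S$ if the answer is `yes'. Since $l\models S$, a
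counterexample $x$ satisfies $l\models x$ and $S\not\models x$. By
Lemma~\ref{lem:record}(2) it is a legal answer to $\EX$, and $A'$ hands it
to~$A$. (To ensure that $l$ is satisfiable, if $L$ has unsatisfiable members
then $A'$ begins with $\EQ(u)$ for a fixed such $u$. It outputs $u$ on `yes'
and ignores any other answer.)

\smallskip\noindent
\emph{Equivalence queries.} When $A$ poses $\EQ(h)$, the learner $A'$ poses
$\MEMK(x)$ for each $x\in h$, as (C1) allows. If some $x$ is rejected, then
$h\models x$ and $l\not\models x$. Otherwise $h\subseteq S$, and $A'$ poses
$\EX$. An example $x$ returned by $\EX$ satisfies $l\models x$ and, by
Lemma~\ref{lem:record}(1), $h\not\models x$. In both cases $x$ is a legal
answer to $\EQ(h)$, and $A'$ hands it to~$A$.

\smallskip\noindent
\emph{Termination.} As $A$ gets only legal answers, it cannot run forever. So
either $A'$ receives a final answer, and has succeeded, or $A$ halts without
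one. Only an exact learner $A$ can do the latter. Its run is then legal for
the target $S$ too: the positive examples classified or returned in it lie in
$S$, and the negative ones do not follow from $S$, because $l\models S$.
Hence the output of $A$ is equivalent to both $S$ and $l$. Now $A'$ poses
$\EX$ once more, and by Lemma~\ref{lem:record}(1) the answer is `you
finished'.

\smallskip\noindent
\emph{Cost.} At any step, let $t$ be the cost of $A$ so far, and $m$ the size
of the largest example seen by $A'$. Each example classified for $A$ or
handed to $A$ was classified or returned by an oracle of $A'$, and each
positive example handed to $A$ was returned by one. So $t\le p(|l|,m)$ in
both readings of (C3), where $p$ is the polynomial of $A$. The learner $A$
has posed at most $t$ queries, each of size at most $t$, and each has
increased the size of $S$ by $O(t+m)$. To handle a query, $A'$ only copies
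that query, its members, the set $S$ and the answers. The cost of $A'$ is
therefore polynomial in $t+m$, and so in $|l|$ and $m$, whether cost means
query size or time. \qed
\end{proof}

The handling of example queries introduces no membership queries. So the
proof also gives Theorem~1 of~\cite{OT19}, which passes from example queries
alone to equivalence queries alone.

\section{The conventions in the \EL{} case}\label{sec:el}

Concepts of \EL{} are built from $\top$ and concept names by $C\sqcap D$ and
$\exists r.C$. These two constructors denote intersection and the set of
elements with an $r$-successor in $C$. An inclusion $C\sqsubseteq D$ states
that $C$ is contained in $D$, and an assertion $P(a)$ that the individual $a$
belongs to $P$.

There is a third way to understand `seen', which we call the \emph{mixed}
reading: count all examples returned by an oracle, and no others. It is
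customary in exact learning, and the definition of polynomial time
in~\cite{OT19} suggests it. For epistemic learners it agrees with the narrow
reading, but it lets exact learners count negative counterexamples as well.
By Theorem~\ref{thm:main}, polynomial epistemic learnability still implies
polynomial exact learnability in this reading. The converse fails, as the
last item below shows. The proofs are in Appendix~\ref{app}.

\begin{theorem}\label{thm:needed}
There are learning frameworks over \EL{} with the following properties.
\begin{enumerate}
\item \textup{(C2)} holds and the framework is polynomial time exactly
learnable, but it has no epistemic learner.
\item \textup{(C1)} holds and the framework is polynomial time epistemically
learnable, but it is not polynomial query exactly learnable.
\item \textup{(C1)} and \textup{(C2)} hold and, in the mixed reading, the
framework is polynomial time exactly learnable but not polynomial query
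epistemically learnable.
\end{enumerate}
Items 1 and 2 hold in all three readings.
\end{theorem}

These examples do not affect the transfer of the results of Konev et
al.~\cite{KLOW18}, where examples are inclusions and hypotheses are finite
sets of them. Those authors prove that \EL{} ontologies are not polynomial
query exactly learnable. They also give a polynomial time exact learner for
$\EL_{\mathsf{lhs}}$, in which right-hand sides are concept names. Its
hypotheses always follow from the target, so it receives only positive
counterexamples. (Their learners are given the target's vocabulary, which
$A'$ can pass on to $A$.) By Theorem~\ref{thm:main} in the narrow reading,
both results hold in the epistemic model, as stated in~\cite{OT19}.

\section{Discussion}

We proved the equivalence of the two models by following one set, the record
of positive examples. An example query amounts to an equivalence query on
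the record, and membership queries either refute a hypothesis or place it
inside the record. The simulation never has to decide an entailment, which
is why query and time complexity need no separate treatment. Under (C1) and
(C2), the only superpolynomial advantage of an exact learner is the extra
budget that the mixed reading grants for long negative counterexamples.
Theorem~\ref{thm:needed} shows that this advantage is real for a restricted
set of \EL{} inclusions. We leave open whether it arises for any commonly
used ontology language.

\begin{thebibliography}{9}

\bibitem{Ang88}
D.~Angluin. Queries and concept learning.
\emph{Machine Learning}, 2(4):319--342, 1988.

\bibitem{Ang90}
D.~Angluin. Negative results for equivalence queries.
\emph{Machine Learning}, 5:121--150, 1990.

\bibitem{FP93}
M.~Frazier and L.~Pitt. Learning from entailment: An application to
propositional Horn sentences. In \emph{ICML}, 1993.

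\bibitem{HM92}
J.~Y. Halpern and Y.~Moses. A guide to completeness and complexity for modal
logics of knowledge and belief.
\emph{Artificial Intelligence}, 54(3):319--379, 1992.

\bibitem{KLOW18}
B.~Konev, C.~Lutz, A.~Ozaki, and F.~Wolter. Exact learning of lightweight
description logic ontologies. \emph{Journal of Machine Learning Research},
18, 2018. arXiv:1709.07314.

\bibitem{Oza21}
A.~Ozaki. On the complexity of learning description logic ontologies.
arXiv:2103.13694, 2021.

\bibitem{OT19}
A.~Ozaki and N.~Troquard. Learning ontologies with epistemic reasoning: The
\EL{} case. arXiv:1902.03273, 2019.

\bibitem{PO20}
C.~Persia and A.~Ozaki. On the learnability of possibilistic theories.
In \emph{IJCAI}, 2020. arXiv:2005.03157.

\bibitem{Pit89}
L.~Pitt. Inductive inference, DFAs, and computational complexity.
In \emph{Analogical and Inductive Inference}, 1989.

\end{thebibliography}

\appendix

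\section{Proofs for Section~\ref{sec:el}}\label{app}

The inclusions $c_w$ below adapt the examples in~\cite[Theorem~2]{OT19}, and
the lower bounds are adversary arguments in the style of~\cite{Ang88}.
Gaining time by provoking long counterexamples is a variant of a loophole
noted by Angluin~\cite{Ang90} (see~\cite[Remark~2]{Oza21}) and of Pitt's
delaying trick~\cite{Pit89}.

Fix concept names $P,Q,E$ and role names $r,s$. For a word
$w=r_1\cdots r_k\in\{r,s\}^*$, let $E_w=\exists r_1.\cdots\exists r_k.E$ and
\[
a_w=(P\sqsubseteq Q\sqcap E_w),\qquad c_w=(P\sqcap E_w\sqsubseteq Q).
\]

\begin{lemma}\label{lem:indep}
Let $T$ be a finite set of such inclusions. Then $T\models a_w$ iff
$a_w\in T$. Also, $T\models c_w$ iff $c_w\in T$ or $T$ contains some $a_v$.
\end{lemma}
\begin{proof}
The `if' parts are clear, since $a_v$ entails $P\sqsubseteq Q$. For the
converses, take the domain $\{r,s\}^*$, give each word $u$ the $r$-successor
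$ur$ and the $s$-successor $us$, and let $P$ contain only the empty word. If
$Q=P$ and $E$ contains all words but $w$, then $a_w$ is the only one of our
inclusions that fails. If $Q=\emptyset$ and $E=\{w\}$, then $c_w$ fails and
every other $c_v$ holds. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:needed}]
To \emph{complete} a hypothesis $h$ means to pose $\EQ(h)$ and add the
counterexample to $h$, repeatedly, until the answer is `yes'. If $h\subseteq l$
and all counterexamples are members of $l$, this takes time polynomial in
$|l|$.

\smallskip\noindent
(1) Let $X$ consist of all $c_w$, and let $L$ consist of $P\sqsubseteq Q$ and
the finite subsets of $X$. An exact learner poses $\EQ(P\sqsubseteq Q)$ and,
if this fails, completes $\emptyset$. By Lemma~\ref{lem:indep}, the
completion only receives members of $l$. On the other hand, the target
$P\sqsubseteq Q$ entails every $c_w$, and no finite record does. For this
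target $\EX$ never answers `you finished', by Lemma~\ref{lem:record}(2).

\smallskip\noindent
(2) Let $X=\{P_n(a)\mid n\ge1\}$ for distinct concept names $P_n$, and let
$L$ consist of the one-element subsets of $X$. Two example queries suffice.
Against an exact learner, answer `no' to every $\MEM(x)$ and answer $x$ to
every $\EQ(\{x\})$. Any finite number of these answers is legal for infinitely
many inequivalent targets. So the learner can be made to pose arbitrarily
many queries, while $|l|$ and $m$ stay bounded by a constant.

\smallskip\noindent
(3) Let $X$ consist of all $a_w$ and $c_w$, and let $L$ consist of the finite
subsets of~$X$. List the words as $w_1,w_2,\dots$ in length-lexicographic
order. In round $k=1,2,\dots$, the exact learner poses
\[
\MEM(a_{w_k}),\qquad \MEM(c_{w_k}),\qquad \EQ(\{a_{r^k}\}).
\]
It is done if $\EQ$ answers `yes'. As soon as it finds a positive $a_v$, it
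leaves the rounds and completes $\{a_v\}$. As soon as it finds a negative
$c_v$, it leaves the rounds and completes $\emptyset$. By
Lemma~\ref{lem:indep}, every target has a positive $a_v$ or a negative $c_v$,
so the rounds end. By the same lemma, the completion starts from a subset of
$l$ and only receives members of $l$.

The examples entailed by $\{a_{r^k}\}$ are $a_{r^k}$ and all the $c_v$. So a
counterexample in round $k$ other than $a_{r^k}$ is a positive $a_v$ or a
negative $c_v$. Round $k+1$ is therefore reached only after the oracle has
returned $a_{r^k}$, and then $m\ge k$ in the mixed reading. The first $k+1$
rounds take time polynomial in $k$, so the learner runs in polynomial time.

Now take any epistemic learner and any $n\ge1$, and answer its first $2^n-1$
queries as follows. Accept every $c_v$, reject every $a_v$, and answer $\EX$
with some $c_v$ outside the record such that $v$ has length $n$. Such a $c_v$
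exists, as each query adds at most one example to the record. For some $w$ of
length $n$, none of these queries is $\MEMK(a_w)$. By
Lemmas~\ref{lem:indep} and~\ref{lem:record}(2), all the answers are legal for
the satisfiable target $\{a_w\}$. None of them is final, so the learner does
pose $2^n-1$ queries, while $|l|$ and $m$ are $O(n)$. Hence it is not
polynomial. \qed
\end{proof}

\end{document}
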